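# A Short Proof for Prize-collecting Survivable Network Design in Node-weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In node-weighted prize-collecting survivable network design (PC-SNDP), one buys nodes of an undirected $n$-node graph and pays a penalty for every pair $st$ that does not receive $r(st)$ edge-disjoint paths. Let $k$ be the largest requirement. Chekuri, Ene and Vakilian obtained approximation ratios of $O(k^2\log n)$ in general graphs and $O(k^2)$ in planar graphs, and saved a factor of $k$ in time polynomial in $n^k$. We give a short, self-contained proof of their theorem in which the better ratios are reached in polynomial time: $O(k\log n)$ in general graphs, $7k$ in planar graphs, and $O(k)$ when a fixed minor is excluded. The proof solves no linear program and uses no spiders. All three bounds come from one counting argument and one algorithm, the classical primal-dual method with an added rule that buys a single node greedily.

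## 1 Introduction

An instance of node-weighted PC-SNDP is an undirected graph $G=(V,E)$ on $n$ nodes with weights $w(v)\ge 0$. Each pair $st$ of nodes has an integer requirement $r(st)\ge0$ and a penalty $\pi(st)\ge 0$. A subgraph *satisfies* $st$ if it has $r(st)$ edge-disjoint $s$–$t$ paths. Its cost is the weight of its nodes plus the penalties of the pairs it does not satisfy, and we seek a cheapest subgraph. We write $k=\max_{st} r(st)$. The version in which all pairs must be satisfied is SNDP.

For $k=1$, node-weighted SNDP already contains Set Cover, and Klein and Ravi [11] gave an $O(\log n)$-approximation that repeatedly buys a tree called a spider. Nutov [14] extended spiders to uncrossable families and obtained $O(k\log n)$ through the augmentation framework of Williamson et al. [17]. Planar graphs were treated by a different method, primal-dual with reverse delete. It gives a constant ratio for $k=1$, as shown by Demaine, Hajiaghayi and Klein [6], and ratio $10k$ for all $k$, as shown by Chekuri, Ene and Vakilian [4].

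**Prize-collecting SNDP:** The main theorem of Chekuri, Ene and Vakilian [5] gives ratios $O(k^2\log n)$ and $O(k^2)$ for PC-SNDP in general and planar graphs. It also gives $O(k\log n)$ and $O(k)$ in time polynomial in $n^k$. The proof has three parts:

1. A linear program is solved and thresholded, as in [2], to decide which penalties to pay.
2. For general graphs, spider covers are constructed whose density is bounded in terms of a fractional optimum.
3. For planar graphs, the algorithm and analysis of [4] are invoked.

The ratio $O(k\log n)$ was later obtained in polynomial time; see Vakilian [16] and Fukunaga [7]. These proofs also rely on a linear program and on a primal-dual construction of spider covers.

**Our Contribution:** We prove the following statement, which implies all four bounds in the main theorem of [5].

**Theorem 1.** *Node-weighted PC-SNDP with edge-connectivity requirements in undirected graphs has a deterministic $O(k\log n)$-approximation. The ratio is $7k$ in planar graphs and $O(k)$ in graphs that exclude a fixed minor. The running time is polynomial in the input size, also when $k$ is part of the input.*

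Our contribution is the proof rather than the asymptotic ratios. We raise connectivity one unit at a time and treat a penalty as an item to be bought, just like a node. Call an inclusion-minimal set whose cut is still too small a *core*. Two observations then do the work.

- If there are $c$ cores, then in *any* graph at most $2c$ nodes of a minimal augmentation are adjacent to them. Attaching each such node to one core reduces this to the classical count for edges. The planar bound follows from Euler's formula.
- In a general graph, the only remaining obstacle is a cheap node adjacent to many cores. Buying that node alone removes many cores, so the total cost of such purchases is bounded by a harmonic sum.

The only outside facts we use are the basic theory of maximum flows and minimum cuts, Euler's formula and, for excluded minors, Mader's density theorem.

**Discussion and Related Work:** Much of what we use is borrowed, although we prove it here. The augmentation framework, the primal-dual method for it, and Lemmas 1 and 3 are from [17]. Choosing witnesses of minimum size in Lemma 3 appears in [15]. Deciding on penalties afresh in each phase is the reduction in [7, Theorem 1]. For $k=1$, penalties were handled without solving a linear program by, among others, Gutner [9] for edge weights and Bateni, Hajiaghayi and Liaghat [1] for node weights. Our charging of penalties is in the spirit of Gutner's local-ratio algorithm.

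The closest work in the planar case is [4]. Its main technical step is an $O(c)$ bound of the kind above, without penalties, and we use planarity as in [4, 6]. Our greedy rule is the density rule of [11, 14], restricted to one node. For $k=1$, the idea of paying separately for nodes shared by many terminals appears in [3, 10, 12], where it is implemented through facility location or randomized rounding. To our knowledge, the new points are the short reduction in Section 3 and the use of the same count, together with the one-node rule, in place of spiders. We do not treat element connectivity, which is covered in [4, 7, 16].

**Organization:** Section 2 reduces PC-SNDP to an augmentation problem and solves that problem, assuming the bound of $2c$. Section 3 proves the bound.

## 2 Augmentation for node-weighted PC-SNDP

By scaling, we assume that weights and penalties are integers. Parallel edges are allowed. We discard pairs with $r(st)=0$, and pairs with $r(st)>|E|$, whose penalties every solution pays. Hence $k\le|E|$.

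For each node $s$ in a remaining pair, we add a node $s'$ of weight zero and join it to $s$ by $k$ parallel edges. We then replace each pair $st$ by $s't'$. The new instance is equivalent to the old one. The construction preserves planarity, and it preserves the absence of a $K_h$ minor for $h\ge3$. We call the new nodes *terminals*; there are at most $n$ of them.

A pair is *$\ell$-connected* in a graph if it is joined there by $\ell$ edge-disjoint paths. For a function $g$ and a set $A$, we write $g(A)=\sum_{a\in A}g(a)$.

**The augmentation problem.** We are given an integer $\ell\ge1$, a set $X\subseteq V$ containing the terminals, and a set $P$ of terminal pairs that are $(\ell-1)$-connected in $G[X]$. The *items* are the elements of
$$U=(V-X)\cup P,$$
and a pair $p\in P$ has weight $w(p)=\pi(p)$. For $Z\subseteq U$, let $V_Z=X\cup(Z\cap V)$. Let $G_Z$ be the graph on all of $V$ whose edges are those of $G[V_Z]$. We call $Z$ *feasible* if every pair of $P-Z$ is $\ell$-connected in $G_Z$. The set $U$ is feasible, and so is every superset of a feasible set. Let $\mathrm{opt}$ be the minimum weight of a feasible set.

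**Theorem 2.** *A feasible set of weight at most $\rho\cdot\mathrm{opt}$ can be found in polynomial time, where $\rho=8\ln n+14$ in general, $\rho=7$ if $G$ is planar, and $\rho=O(1)$ if $G$ excludes a fixed minor.*

*Proof of Theorem 1.* Start with $X$ equal to the set of terminals. In phase $\ell=1,\dots,k$, let $P$ consist of the pairs that have requirement at least $\ell$ and have not been abandoned. Take the set given by Theorem 2, add its nodes to $X$, and abandon its pairs.

After phase $\ell$, every pair $st$ that has not been abandoned is $\min\{\ell,r(st)\}$-connected in $G[X]$. So each phase is a valid augmentation problem, and the final graph $G[X]$ costs at most the total weight of the $k$ sets chosen.

Fix an optimal PC-SNDP solution, of cost $\mathrm{OPT}$. In any phase, its nodes outside $X$, together with the pairs of $P$ that it does not satisfy, form a feasible set. Thus $\mathrm{opt}\le\mathrm{OPT}$ in every phase, and our cost is at most $k\rho\cdot\mathrm{OPT}$. ∎

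### 2.1 Violated sets and cores

For a graph or edge set $H$, let $\delta_H(S)$ be the set of its edges that *leave* $S$, that is, have exactly one end in $S$. Similarly, $S$ *separates* a pair if it contains exactly one of its nodes. If $(A',B')$ is either $(A\cap B,\,A\cup B)$ or $(A-B,\,B-A)$, then an edge-by-edge check gives the standard inequality
$$|\delta_H(A')|+|\delta_H(B')|\le|\delta_H(A)|+|\delta_H(B)|.\tag{1}$$

Let $H$ be a graph on $V$ that contains $G[X]$, and let $Q\subseteq P$. Every set $S$ that separates a pair of $Q$ has $|\delta_H(S)|\ge\ell-1$. We call such a set **violated** for $(H,Q)$ if equality holds. The inclusion-minimal violated sets are the **cores**. By Menger's theorem, there is no violated set exactly when all pairs of $Q$ are $\ell$-connected in $H$. The definition also gives the following monotonicity property.

**(M)** *If $H\subseteq H'$, $Q'\subseteq Q$, and $S$ is violated for $(H',Q')$, then $S$ is violated for $(H,Q)$ and no edge of $E(H')-E(H)$ leaves $S$.*

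**Lemma 1.** *The following hold for every $(H,Q)$ as above.*

*(a) If $A$ and $B$ are violated, then so are both of $A\cap B,\ A\cup B$ or both of $A-B,\ B-A$.*

*(b) A core is contained in every violated set that it meets. In particular, the cores are disjoint and there are at most $n$ of them.*

*(c) Every core induces a connected subgraph of $H$.*

*Proof.* (a) Partition $V$ into a $2\times2$ table with rows $A,\ V-A$ and columns $B,\ V-B$. Each row and each column separates a pair of $Q$, so it has a cell that does. Hence, if some cell separates no pair, both cells of the other diagonal separate one. In any case, some diagonal consists of two separating cells. A set and its complement separate the same pairs, so for one of the two choices of $(A',B')$ both sets separate pairs of $Q$. Each has at least $\ell-1$ leaving edges, and by (1) each has exactly $\ell-1$.

(b) Let $C$ be a core and let $S$ be violated. By (a), one of $C\cap S$ and $C-S$ is violated, and therefore equals $C$. The bound of $n$ holds because every core contains a terminal.

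(c) Suppose the core $C$ separates $st\in Q$, with $s\in C$. Let $C'$ be the component of $H[C]$ that contains $s$. Then $C'$ separates $st$ and $\delta_H(C')\subseteq\delta_H(C)$. So $C'$ is violated, and $C'=C$. ∎

By the violated sets and cores *of $Z\subseteq U$* we mean those of $(G_Z,P-Z)$. These cores lie inside $V_Z$, since each is connected in $G_Z$ and contains a terminal.

They can be computed by maximum flows. For each pair $st\in P-Z$ that is not $\ell$-connected, taken in both orders, find the smallest $s$-side of a minimum $s$–$t$ cut in $G_Z$. The cores are the minimal sets among these.

For each core $C$ of $Z$, fix one pair $p_C\in P-Z$ that $C$ separates. The **options** of $C$ are the item $p_C$ and the nodes of $V-V_Z$ that are adjacent to $C$ in $G$. The **degree** $d(a)$ of an item $a$ is the number of cores that have $a$ as an option. Items of $Z$ have degree zero.

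**Lemma 2.** *Suppose that $Z$ has $c$ cores.*

*(a) Every feasible set $O$ has $d(O)\ge c$.*

*(b) Adding an item to $Z$ does not increase the number of cores. Adding a node $v$ decreases it by at least $d(v)-1$.*

*Proof.* (a) Suppose $O$ contains no option of some core $C$. Then passing from $Z$ to $Z\cup O$ adds no edge leaving $C$ and does not remove $p_C$. So $C$ is violated for the feasible set $Z\cup O$, which is impossible.

(b) The new cores are disjoint, and by (M) each contains an old core. This proves the first claim. Now suppose a node $v$ is added. Its edges to the old cores are new edges. By (M), a new core that avoids $v$ cannot contain any of the $d(v)$ old cores adjacent to $v$. Hence at most $c-d(v)$ new cores avoid $v$, and at most one contains it. ∎

The last ingredient is proved in Section 3.

**Theorem 3.** *Suppose that $Z$ has $c$ cores, and let $Y\subseteq U-Z$ be inclusion-minimal such that $Z\cup Y$ is feasible. Then at most $2c$ nodes of $Y$ are adjacent in $G$ to a core of $Z$.*

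### 2.2 The algorithm and the proof of Theorem 2

The algorithm has a parameter $\beta\ge0$. It starts with $Z_1=\emptyset$ and residual weights $\bar w=w$. For $i=1,2,\dots$, as long as $Z_i$ is infeasible, it computes the number $c_i$ of cores of $Z_i$ and the degrees $d_i$. It then selects an item $a_i$ as follows and sets $Z_{i+1}=Z_i\cup\{a_i\}$.

- **Greedy step.** If some node $v\in U$ has $w(v)<\beta\,(d_i(v)-1)/c_i$, let $a_i=v$ and $\varepsilon_i=0$.
- **Dual step.** Otherwise, let $\varepsilon_i$ be the minimum of $\bar w(a)/d_i(a)$ over the items of positive degree, and let $a_i$ attain it. Replace $\bar w$ by $\bar w-\varepsilon_id_i$.

Once the set is feasible, the algorithm scans its items from last to first and deletes each one whose removal keeps the current set feasible. It returns the remaining set $Y$.

Every core has an option, so each iteration adds a new item, and there are at most $|U|$ iterations. Each iteration multiplies a common denominator of the residual weights by at most $n$. The running time is therefore polynomial.

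*Proof of Theorem 2.* We first establish three inequalities that hold for every $\beta$.

Residual weights stay non-negative. So $\sum_i\varepsilon_id_i(a)\le w(a)$ for every item $a$, with equality if $a$ is selected in a dual step. Applying Lemma 2(a) to an optimal set $O$ gives
$$\sum_i\varepsilon_ic_i\le\sum_i\varepsilon_id_i(O)\le\mathrm{opt}.\tag{2}$$

By Lemma 2(b), the sequence $c_i$ is non-increasing, and a node selected greedily in iteration $i$ has weight at most
$$\beta\,\frac{c_i-c_{i+1}}{c_i}\le\beta\sum_{j=c_{i+1}+1}^{c_i}\frac1j .$$
Since $c_1\le n$, the greedy steps cost at most $\beta(1+\ln n)$ in total. Hence
$$w(Y)\le\beta(1+\ln n)+\sum_i\varepsilon_id_i(Y).\tag{3}$$

Fix $i$, and let $N_i$ be the set of nodes $v\in Y$ with $d_i(v)>0$. When an item $a_j\in Y-Z_i$ was scanned, the current set was $Z_j\cup Y\supseteq Z_i\cup Y$, and $a_j$ could not be deleted from it. Thus $Y-Z_i$ is a minimal set whose union with $Z_i$ is feasible, and Theorem 3 applies. The degrees of all pairs sum to $c_i$, so
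$$d_i(Y)\le c_i+d_i(N_i),\qquad\text{where } |N_i|\le2c_i.\tag{4}$$

**Planar graphs and excluded minors.** Take $\beta=0$, so that there are no greedy steps. Consider the simple bipartite graph that joins each core of $Z_i$ to its neighbors in $N_i$. It has at most $3c_i$ nodes and exactly $d_i(N_i)$ edges. It is a minor of $G$, because the cores are connected and are disjoint from each other and from $N_i$.

A simple bipartite planar graph has at most twice as many edges as nodes. So if $G$ is planar, then $d_i(Y)\le7c_i$, and (2) and (3) give $w(Y)\le7\,\mathrm{opt}$.

Mader [13] proved that for each $h$ there is a constant $\gamma_h$ such that every simple graph without a $K_h$ minor has at most $\gamma_h$ times as many edges as nodes. So if $G$ has no $K_h$ minor, the same argument gives $w(Y)\le(3\gamma_h+1)\,\mathrm{opt}$.

**General graphs.** If the items of weight zero form a feasible set, we return it. Otherwise $1\le\mathrm{opt}\le w(U)$. We run the algorithm for $\beta=2,4,8,\dots$ up to $4w(U)$ and keep the lightest output. Consider a run with $2\,\mathrm{opt}\le\beta\le4\,\mathrm{opt}$.

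If iteration $i$ is a dual step, then no node qualified for the greedy step, so
$$d_i(v)\le1+c_i\,w(v)/\beta\qquad\text{for every node } v\in U.\tag{5}$$
Summing over $N_i$ and using (4) gives $d_i(Y)\le c_i\,(3+w(Y)/\beta)$. Greedy steps have $\varepsilon_i=0$, so (2) and (3) yield
$$w(Y)\le\beta(1+\ln n)+\Big(3+\frac{w(Y)}{\beta}\Big)\mathrm{opt}\le(4\ln n+7)\,\mathrm{opt}+\frac{w(Y)}2 .$$
Therefore $w(Y)\le(8\ln n+14)\,\mathrm{opt}$. ∎

*Remark 1.* Although Theorem 1 does not need it, a small change improves the leading constant. In the dual step only, replace $d_i$ by $d_i'$, where $d_i'=\min\{1,d_i\}$ on nodes and $d_i'=d_i$ on pairs. In a dual step, Theorem 3 gives $d_i'(Y)\le3c_i$, while Lemma 2(a) and (5) give $d_i'(O)\ge c_i(1-\mathrm{opt}/\beta)$. For $\beta>\mathrm{opt}$, the arguments for (2) and (3) now give
$$w(Y)\le\beta(1+\ln n)+\frac{3\,\mathrm{opt}}{1-\mathrm{opt}/\beta}.$$
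Let $\beta$ range over the powers of $1+\eta$, where $\eta=1/\lceil\sqrt{\ln n}\,\rceil$. One run has $1+\eta\le\beta/\mathrm{opt}\le(1+\eta)^2$. The ratio for PC-SNDP becomes $k\big(\ln n+O(\sqrt{\ln n})\big)$. For comparison, the leading constant of Guha and Khuller [8] for node-weighted Steiner tree is about $1.35$.

## 3 Counting the neighbors of the cores

It remains to prove Theorem 3. An edge set $F$ *covers* a family of node sets if every member of the family has an edge of $F$ leaving it. A set $S$ *splits* a set $D$ if it meets $D$ without containing it. We derive the theorem from the following form of the edge count of Williamson et al. [17], which we then prove.

**Lemma 3.** *Let $\mathcal F$ be the family of violated sets for some $(H,Q)$, and let $F$ be an inclusion-minimal edge set that covers $\mathcal F$. Let $D_1,\dots,D_c$ be disjoint non-empty node sets such that every member of $\mathcal F$ contains at least one of them and splits none. Then at most $2c$ nodes of $D_1\cup\dots\cup D_c$ are incident to $F$.*

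*Proof of Theorem 3.* Let $C_1,\dots,C_c$ be the cores of $Z$, and let $N$ be the set of nodes of $Y$ adjacent to them. For each $v\in N$, choose one edge $e_v$ from $v$ to a core. Let $D_j$ consist of $C_j$ and the nodes attached to it in this way. Put
$$H=G_Z+\{e_v: v\in N\},\qquad Q=P-(Z\cup Y),$$
and let $\mathcal F$ be the family of violated sets for $(H,Q)$.

By (M), each $S\in\mathcal F$ is violated for $Z$, and no edge $e_v$ leaves it. The first fact and Lemma 1(b) show that $S$ contains some $C_j$ and splits none. The second then shows that $S$ contains some $D_j$ and splits none.

Since $Z\cup Y$ is feasible, the edges of $G_{Z\cup Y}$ that are not in $H$ cover $\mathcal F$. Let $F$ be a minimal subset of them that does so. By (M), there is no violated set for $(H+F,Q)$, so all pairs of $Q$ are $\ell$-connected in $H+F$.

Suppose some $v\in N$ is not incident to $F$. Then $e_v$ is its only edge in $H+F$. As $v$ is not a terminal, it lies on no path between terminals in that graph. So $(Z\cup Y)-\{v\}$ is feasible, contrary to the minimality of $Y$. Hence every node of $N$ is incident to $F$, and Lemma 3 gives $|N|\le2c$. ∎

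*Proof of Lemma 3.* We may assume that $F\ne\emptyset$. By minimality, each $e\in F$ has a *witness*, that is, a set $S\in\mathcal F$ with $\delta_F(S)=\{e\}$. Let $S_e$ be a witness for $e$ of minimum cardinality.

We claim that any two of these sets are nested or disjoint. Suppose that $A=S_e$ and $B=S_f$ are neither, and let $A',B'\in\mathcal F$ be the two sets given by Lemma 1(a). Applying (1) to single edges shows that each of $e,f$ leaves at most one of $A',B'$, and that no other edge of $F$ leaves either. Since $F$ covers both sets, one is a witness for $e$ and the other is a witness for $f$. If the sets are $A\cap B$ and $A\cup B$, then the first is smaller than both $A$ and $B$. If they are $A-B$ and $B-A$, then $|A'|+|B'|<|A|+|B|$. Either case contradicts the choice of the witnesses.

Form a tree $T$ whose vertices are $V$ and the sets $S_e$. Join each $S_e$ to the smallest of these sets that strictly contains it, and label this tree edge $e$. For $x\in V$, let $\varphi(x)$ be the smallest vertex of $T$ that contains $x$. Deleting the tree edge $e$ cuts $T$ into two parts, whose preimages under $\varphi$ are $S_e$ and $V-S_e$. This has three consequences.

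- An edge $e\in F$ leaves $S_e$ and no other chosen witness. So $\varphi$ maps its two ends to the two ends of the tree edge $e$.
- No witness splits $D_j$, so $\varphi$ maps $D_j$ to a single vertex. Let $M$ be the set of these vertices; then $|M|\le c$.
- The preimage of a vertex of degree one is some $S_e$ or $V-S_e$. Both sets belong to $\mathcal F$, so each contains some $D_j$. Hence every vertex of degree one lies in $M$.

The average degree of a tree is less than two, and every vertex outside $M$ has degree at least two. So the degrees of the vertices in $M$ sum to at most $2|M|\le2c$. By the first consequence, this sum is at least the number of ends of edges of $F$ that lie in $D_1\cup\dots\cup D_c$. ∎
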